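# A sharp threshold for recursive equation dropping in solvable sparse random linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Davis and Hager accelerate the LP Dual Active Set Algorithm by dropping equations that contain a column singleton with a positive variable, and they suggest doing so recursively. We determine how many equations this recursion removes at the solution of a sparse random linear program. The data are independent and symmetric, with atomless nonzero values, and the rows and columns have a bounded mean number of nonzeros. The number of inequalities, and the excess of structural variables over equalities, are proportional to the problem size. We condition on the exponentially unlikely event that a solution exists. Let $d$ be the limiting ratio of the expected number of nonzeros, slacks excluded, to the number of variables, slacks included. If $d<1$, the expected number of remaining equations is bounded, and with an explicit positive limiting probability none remains. If $d>1$, an explicit positive fraction remains, and with high probability the remaining system has quadratic Cholesky fill in every ordering. The proof gives the exact exponential rate of the probability that a balanced random bipartite graph of constant mean degree has a perfect matching.

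**Keywords** Linear programming · Equation dropping · Dual active set algorithm · Sparse random matrix · Perfect matching · Large deviations

**Mathematics Subject Classification** 90C05 · 65F50 · 05C80 · 60F10

## 1 Introduction

We analyze recursive equation dropping for a sparse random linear program (LP) that is conditioned to have a solution. We locate the density at which the recursion ceases to remove almost every equation, and we compute the fraction that remains beyond this density.

Consider the problem

$$\min\ \mathbf c^{\mathsf T}\mathbf x\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf b,\quad \mathbf x\ge\mathbf 0. \tag{1}$$

The implementation of the LP Dual Active Set Algorithm (LP DASA) by Davis and Hager [7] maintains a Cholesky factorization with the sparsity pattern of $\mathbf A_F\mathbf A_F^{\mathsf T}$, where $F$ indexes the free columns. Suppose that $\mathbf x$ solves (1), that $x_j>0$, and that $a_{ij}$ is the only nonzero in column $j$. Then the multiplier of equation $i$ is $c_j/a_{ij}$, and this equation can be dropped from the factorization.

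Dropping an equation may create new column singletons, so the step can be repeated. The recursion is proposed in [7, Sect. 5], but not implemented. It is reported there that it would remove all the equations of the Netlib problems SCAGR7 and OSA, but only 1,358 of the 2,265 equations of BNL2. This suggests a question: how sparse must an LP be for the recursion to remove essentially everything, and how much is left otherwise?

We answer it in the following model. Let $\mathbf A=[\mathbf M\ \ \mathbf S]$, where $\mathbf M$ is $m$ by $n$ and $\mathbf S$ consists of the last $m-m_0$ columns of the identity. Thus there are $m_0$ equalities, $m-m_0$ inequalities, and $N=n+m-m_0$ variables. The slacks have zero cost. Each entry of $\mathbf M$ is nonzero with probability $p$. The nonzero values, the components of $\mathbf b$, and the first $n$ components of $\mathbf c$ have atomless distributions that are symmetric about zero. All these choices are independent. We let $p\to0$ with

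$$mp\to\alpha,\qquad np\to\beta,\qquad m_0p\to\gamma,\qquad 0\le\gamma<\min\{\alpha,\beta\}, \tag{2}$$

where $\alpha$ and $\beta$ are finite. They are the mean numbers of nonzeros in a column and in a row of $\mathbf M$.

We condition on the event $\mathcal S$ that (1) has a solution. This event is exponentially unlikely, since one zero column with negative cost excludes it. Our results concern the free set at the solution, and not the free sets of intermediate iterates.

Whatever the shape of the problem, the threshold is governed by

$$d=\lim\frac{mnp}{N}=\frac{\alpha\beta}{\alpha+\beta-\gamma}. \tag{3}$$

Given $\mathcal S$, the expected number of equations left by the recursion is bounded if $d<1$. If $d>1$, then with probability tending to one a positive fraction is left, and the remaining Cholesky factor has $\Omega(m^2)$ structural nonzeros in every ordering. For example, when $m=n$ and $m_0=0$, the threshold is $\alpha=2$. For $\alpha>2$ the remaining fraction is $\sigma/\alpha$, where

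$$\alpha=\sigma+\frac{\sigma}{1-e^{-\sigma}}+\left(\frac{\sigma/2}{\sinh(\sigma/2)}\right)^2 .$$

In the same example with $1.76\le\alpha<2$, the nonrecursive rule leaves a factorization of cubic cost, while the recursive rule leaves a matrix of bounded expected order.

It has long been observed that the bases of practical LPs are nearly triangular; see Suhl and Suhl [21]. Our model is a sparse version of the sign-invariant models of Adler and Berenguer [1] and May and Smith [18], and we use their symmetry argument. In those models the data are in general position, so every set of $m$ columns is a basis. Here the main task is to count the sets that are bases. Gamarnik [12] proves the existence of a different threshold for sparse random LPs, concerning near-feasibility.

Counting bases requires the probability that a sparse square matrix is nonsingular, or equivalently, that a random bipartite graph has a perfect matching. This probability is understood when the mean degree is near the logarithm of the order [2,10]. For constant mean degree, the typical matching number and rank are known [5,15], but a perfect matching is a large deviation. We determine its exponential rate and the amount of triangular structure in the conditioned matrix. To our knowledge, this counterpart of Stepanov's formula for connectivity [20] is new.

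The closest earlier work concerns a *planted* perfect matching, which can be recovered almost exactly up to mean degree one [8]. That is also the threshold for a giant strong component in a random digraph [14]. We use the planted model below the threshold. Above it, planting and conditioning give different answers (Remark 1). There we combine the leaf removal of Karp and Sipser [15], the enumeration of acyclic digraphs [13,19], and a theorem of Frieze [11].

Section 2 reduces the LP to a square random pattern and gives an exact counting formula. Section 3 evaluates this formula asymptotically. The threshold is established in Sect. 4, and Sect. 5 lists numerical values.

### 1.1 Notation

We put $q=1-p$, and $[z^j]$ extracts a coefficient from a power series. The *pattern* of a matrix records the positions of its nonzeros. A square pattern is *nonsingular* if it contains a perfect matching, that is, a set of nonzeros with one in each row and each column. In a *random pattern*, the entries are nonzero independently with probability $p$. We let $P_r$ be the probability that a random pattern of order $r$ is nonsingular.

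The *rate* of a nonnegative sequence $Z$ is $\limsup p\log Z$, and $Z$ is *exponentially small* if its rate is negative. A sum of $p^{-O(1)}$ terms has the rate of its largest term. When bounding such a term, we pass without comment to a subsequence on which the integer parameters, multiplied by $p$, converge.

The *width* of a matrix $\mathbf K$ is the treewidth of the graph in which two rows are adjacent when some column is nonzero in both. We use three standard facts; see [4].

- Width does not increase on passing to a submatrix.
- If $\mathbf K$ has $h$ rows and width at most $s$, then after deleting at most $s+1$ rows, the others can be divided into two mutually nonadjacent sets, each of size at most $2h/3$.
- If $\mathbf K$ has width $s$, then in every ordering the Cholesky factor of $\mathbf K\mathbf K^{\mathsf T}$ contains a full triangular submatrix of order $s+1$, when cancellation is ignored. Hence it has $\Omega(s^2)$ nonzeros, and the usual factorization takes $\Omega(s^3)$ operations.

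## 2 Recursive dropping and the optimal basis

Let $\mathbf x$ solve (1), and let $F=\{j:x_j>0\}$. *Recursive dropping* deletes a row of $\mathbf A_F$ whenever some column has its only remaining nonzero in that row. What is left, without its zero columns, is the *reduced matrix* $\mathbf K$. The system that remains to be factored has the pattern of $\mathbf K\mathbf K^{\mathsf T}$. In this section we find the distribution of the order of $\mathbf K$.

### 2.1 Sign invariance

Let $R$ be a set of rows that contains the $m_0$ equalities, and let $C$ be a set of columns of $\mathbf M$ with $|C|=|R|$. Let $F(R,C)$ consist of $C$ and the slacks of the rows outside $R$.

**Lemma 1** *Almost surely on $\mathcal S$, the solution of (1) is unique and its support has the form $F(R,C)$. Given the pattern of $\mathbf M$, the probability that (1) has a solution with support $F(R,C)$ is $2^{-N}$ if the pattern of $\mathbf M_{RC}$ is nonsingular, and zero otherwise.*

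*Proof* Fix the pattern, and multiply the slack columns by independent random signs. This does not change the distribution of the solution, since it can be undone by negating equations. The distribution of the data is now invariant under negating any column of $\mathbf A$ together with its cost.

The bases of $\mathbf A$ are the sets $F(R,C)$ with $\det\mathbf M_{RC}\ne0$. Almost surely, these are the sets for which the pattern of $\mathbf M_{RC}$ is nonsingular. If there is no basis, then $\mathbf b$ is almost surely outside the range of $\mathbf A$.

For each basis $F$, almost surely $\mathbf A_F^{-1}\mathbf b$ has no zero component and no nonbasic reduced cost vanishes. For a column $j$ of $\mathbf M$, the latter holds because $c_j$ is independent and atomless. For a slack, it holds because the multipliers of the rows in $R$ are $\mathbf M_{RC}^{-\mathsf T}\mathbf c_C$. Hence (1) has a solution exactly when some basis is primal and dual feasible. The solution is then unique, and that basis is its support.

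Negating a basic column and its cost reverses the sign of that variable, and changes no other variable or reduced cost. Negating a nonbasic column and its cost reverses only its own reduced cost. Thus exactly one of the $2^N$ choices of signs makes a given basis optimal. □

It follows that

$$\Pr(\mathcal S,\ |R|=r)=2^{-N}\binom{m-m_0}{r-m_0}\binom nr P_r. \tag{4}$$

Moreover, given the optimal pair $(R,C)$, the pattern of $\mathbf M_{RC}$ is a random pattern conditioned to be nonsingular. The rest of the pattern of $\mathbf M$ is independent of it and keeps its original distribution. The rows outside $R$ drop because of their slacks, so it remains to apply the recursion to $\mathbf M_{RC}$.

### 2.2 An exact count

We reduce a nonsingular pattern of order $r$ in two stages.

1. While some column has one nonzero, delete that column and the corresponding row. Let $R_1$ and $C_1$ be the deleted sets, each of size $r_1$. This is recursive dropping, and it leaves a pattern of order $r-r_1$.
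2. While some remaining row has one nonzero, delete that row and the corresponding column. Let $R_2$ and $C_2$ be the deleted sets, each of size $r_2$.

Each singleton belongs to every perfect matching, so nonsingularity is preserved. The second stage removes no nonzero from a remaining column. Hence the final block $(R_3,C_3)$, of order $h=r-r_1-r_2$, is nonsingular and has at least two nonzeros in each row and column. We call such a pattern a *nucleus*. Let $Q_h$ be the probability that a random pattern of order $h$ is a nucleus, with $Q_0=1$.

Let $J_j$ be the inversion enumerator of the labeled trees on $j$ vertices. It is a polynomial with nonnegative coefficients, $J_j(1)=j^{j-2}$, and by Mallows and Riordan [17],

$$\Theta(z):=\sum_{j\ge0}q^{\binom j2}\frac{(-z)^j}{j!}=\exp\Big(-\sum_{j\ge1}p^{j-1}J_j(q)\frac{z^j}{j!}\Big). \tag{5}$$

Given $h$ and $0<w\le1/e$, let $X=\sum_j jX_j$ and $Y=\sum_j jY_j$, where the $X_j$ and $Y_j$ are independent Poisson variables with

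$$\mathrm E X_j=\frac{J_j(q)w^j}{p\,j!},\qquad \mathrm E Y_j=(1-q^{hj})\,\mathrm E X_j .$$

Put $\Lambda_h(w)=\sum_{j\ge1}(2-q^{hj})J_j(q)w^j/j!$.

**Lemma 2** *For each $0<w\le1/e$, the probability that a random pattern of order $r$ is nonsingular with parameters $(r_1,r_2,h)$ equals*

$$\Big(\frac{r!\,p^r}{h!\,p^h}\Big)^2q^{\binom r2-\binom h2}\,Q_h\,w^{h-r}e^{\Lambda_h(w)/p}\,\Pr(X=r_1)\Pr(Y=r_2). \tag{6}$$

*The same formula holds if the width of the nucleus is restricted, both in the event and in the definition of $Q_h$.*

*Proof* The two stages produce given sets $R_i$ and $C_i$ exactly when the following conditions hold.

- The blocks $(R_1,C_1)$ and $(R_2,C_2)$ can be permuted to triangular form with nonzero diagonal, and $(R_3,C_3)$ is a nucleus.
- The blocks $(R_2,C_1)$, $(R_3,C_1)$, and $(R_2,C_3)$ vanish.
- Each column in $C_2$ has at least two nonzeros in $R_2\cup R_3$.

Necessity follows from the construction. Conversely, every column outside $C_1$ has two nonzeros outside $R_1$, so the first stage deletes exactly $(R_1,C_1)$. Every row in $R_3$ has two nonzeros in $C_3$, so the second stage deletes exactly $(R_2,C_2)$. In particular, the order of the deletions within a stage is immaterial.

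Given a perfect matching of a block of order $k$, move it to the diagonal. Draw an arc $j\to i$ when the off-diagonal entry $(i,j)$ is nonzero. The block can be permuted to triangular form exactly when this digraph is acyclic, and the matching is then unique. For the random digraph on $k$ vertices with arc probability $p$, define

$$D_k(y)=\mathrm E\big[\mathbf 1_{\text{acyclic}}\,(1-y)^{\text{number of sinks}}\big].$$

A sink in the second block needs a nonzero in $R_3$, which has probability $1-q^h$. Hence the required probability is

$$\Big(\frac{r!}{r_1!\,r_2!\,h!}\Big)^2\ r_1!\,p^{r_1}D_{r_1}(0)\ \ r_2!\,p^{r_2}D_{r_2}(q^h)\ \ Q_h\ q^{r_1r_2+r_1h+r_2h}. \tag{7}$$

As in [13,19], we expand over sets of sinks to obtain

$$D_k(y)=\sum_j\binom kj(-y)^jq^{j(k-1)}D_{k-j}(0).$$

Let $D(z,y)=\sum_kD_k(y)q^{-\binom k2}z^k/k!$. The last identity says that $D(z,y)=\Theta(yz)D(z,0)$. Since every nonempty acyclic digraph has a sink, $D(z,1)=1$. Therefore $D(z,y)=\Theta(yz)/\Theta(z)$, and (5) gives

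$$[z^{r_1}]D(z,0)\cdot[z^{r_2}]D(z,q^h)=(p/w)^{r_1+r_2}e^{\Lambda_h(w)/p}\Pr(X=r_1)\Pr(Y=r_2).$$

The exponent of $q$ in (7) is $\binom r2-\binom{r_1}2-\binom{r_2}2-\binom h2$, so substitution yields (6). The nucleus enters only through the factor $Q_h$. □

## 3 Nonsingular sparse patterns

In this section we evaluate (6) asymptotically. For $\sigma>0$, define

$$\nu=\frac{\sigma}{e^\sigma-1},\qquad \mu=\nu+\sigma=\nu e^\sigma,\qquad u=\mu\nu=\Big(\frac{\sigma/2}{\sinh(\sigma/2)}\Big)^2,\qquad \kappa=\sigma(1-\nu). \tag{8}$$

At $\sigma=0$ we use the limits $\nu=\mu=u=1$ and $\kappa=0$. The function $\mu$ is increasing, $\kappa$ increases strictly from $0$ to $\infty$, and $u,\nu<1$ for $\sigma>0$. Since $u'=-u(\coth(\sigma/2)-2/\sigma)>-1$, the sum $\sigma+u$ increases strictly from $1$ to $\infty$. We define $\sigma(t)$ by

$$\sigma=0\ \text{ if } t\le1,\qquad \sigma+u=t\ \text{ if } t>1. \tag{9}$$

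### 3.1 The nucleus

Let $f(x)=e^x-1-x$. For $\sigma>0$, (8) gives

$$\kappa=\sigma-u+\nu^2=\sigma f(\sigma)/f'(\sigma)=\nu f(\sigma),\qquad \sigma^2>2\kappa, \tag{10}$$

where the inequality follows from $\sigma f'(\sigma)>2f(\sigma)$. For $\xi\ge0$, put

$$g(\xi)=\sup_{x>0}\ \{\xi\log f(x)-x^2\}.$$

The derivative of the extremand has the sign of $\xi-2\kappa(x)$. Hence

$$g(\xi)=\xi\log f(\sigma)-\sigma^2,\qquad g'(\xi)=\log f(\sigma)\qquad\text{when }\ \xi=2\kappa(\sigma)>0. \tag{11}$$

The function $g$ is also continuous at zero, where it vanishes.

**Lemma 3** *(a) If $hp\to\eta\ge0$, then the rate of $Q_h$ is at most $g(2\eta)-\eta^2$.*

*(b) If $hp\to\eta>0$ and $sp\to0$, then the probability that a random pattern of order $h$ is a nucleus of width at most $s$ has rate strictly less than $g(2\eta)-\eta^2$.*

*(c) For each $\eta>0$, there are integers $h$ with $hp\to\eta$ and $p\log Q_h\to g(2\eta)-\eta^2$.*

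*Proof* Consider the patterns with $k+k_0$ rows and $l$ columns in which every column, and each of the first $k$ rows, has at least two nonzeros. Give a pattern with $E$ nonzeros the weight $(p/q)^E$, and let $W$ be the total weight. We claim that

$$W\text{ has rate at most }g(\xi)\quad\text{if }(k+l)p\to\xi\text{ and }k_0p\to0. \tag{12}$$

Listing the nonzeros in any of their $E!$ orders gives a sequence of rows and a sequence of columns. By counting these sequences, we see that the number of patterns is at most

$$E!\ [x^E]\big(f(x)^ke^{k_0x}\big)\ [x^E]f(x)^l\ \le\ E!\,f(x)^{k+l}e^{k_0x}x^{-2E}$$

for every $x>0$. For $E\ge1$, take $x^2=Ep/q$ and use $E!\le eE(E/e)^E$. The contribution to $W$ is at most

$$eE\,\exp\big((k+l)\log f(x)+k_0x-qx^2/p\big).$$

Since $\log f(x)\le x$, the supremum of the exponent may be taken over a bounded range of $x$, where it is at most $(g(\xi)+o(1))/p$. There are $O(p^{-2})$ values of $E$, and $E=0$ occurs only if $k=l=0$. This proves (12). Part (a) follows from $Q_h\le q^{h^2}W$, with $k=l=h$ and $k_0=0$.

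For (b), divide the rows into a set $R_0$ of size at most $s+1$ and mutually nonadjacent sets $R'$, $R''$ of size at most $2h/3$. Let $C'$ consist of the columns that meet $R'$, and let $C''$ be the other columns. All nonzeros lie in the blocks $(R'\cup R_0,C')$ and $(R''\cup R_0,C'')$, and (12) applies to both.

Let $\xi'$ and $\xi''$ be the limits of $p(|R'|+|C'|)$ and $p(|R''|+|C''|)$. They are positive, and their sum is $2\eta$. Including the number of ways to choose the sets, the rate is at most

$$-\eta^2+2\eta\log(2\eta)+G(\xi')+G(\xi''),\qquad G(\xi)=g(\xi)-\xi\log\xi .$$

By (10) and (11), the derivative of $G(\xi)/\xi$ is $(\sigma^2-\xi)/\xi^2>0$. Hence $G(\xi')+G(\xi'')<G(2\eta)$, which gives (b).

For (c), we use two published results.

- The number of patterns with prescribed, uniformly bounded row counts $k_i$ and column counts $l_j$, both with total $E\to\infty$, is $e^{O(1)}E!/(\prod k_i!\prod l_j!)$ [3].
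- Fix $\rho>2$. Among the patterns of order $h$ with $\rho h$ nonzeros and at least two in each row and column, the fraction that are nonsingular tends to one as $h\to\infty$ [11].

Let $(\pi_j)_{j\ge2}$ be a probability distribution with finite support, rational values, and mean $\rho>2$. Let $h$ be a multiple of the denominators, with $hp\to\eta$. Apply the first result to all row and column counts with frequencies $\pi_j$. This bounds from below the number of patterns considered in the second result, and therefore

$$p\log Q_h\ge-2\eta\sum_j\pi_j\log(j!\,\pi_j)+\eta\rho\log(\eta\rho)-\eta\rho-\eta^2+o(1).$$

Choose $\sigma$ with $\kappa(\sigma)=\eta$, and let $\pi$ run through rational approximations to truncations of the distribution $\sigma^j/(j!f(\sigma))$. By (10), $\eta\rho$ tends to $\sigma^2$, and the bound tends to $2\eta\log f(\sigma)-\sigma^2-\eta^2$. A diagonal choice of $h$, together with (11) and (a), proves (c). □

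### 3.2 The exponential rate

With $\sigma=\sigma(t)$ in (8), define the continuous function

$$I(t)=\begin{cases}t-t\log t, & 0\le t\le1,\\[2pt] 2u-\nu^2-2t\log(t/\mu), & t>1.\end{cases} \tag{13}$$

**Theorem 1** *Suppose that $p\to0$ and $rp\to t\in(0,\infty)$, and let $\sigma=\sigma(t)$. Then*

$$p\log P_r\to-I(t).$$

*Given that the random pattern of order $r$ is nonsingular, each of the events*

$$|p(r-r_1)-\sigma|\ge\epsilon,\qquad |ph-\kappa(\sigma)|\ge\epsilon$$

*has exponentially small probability, for every $\epsilon>0$. If $t>1$ and $sp\to0$, the same is true of the event that the nucleus has width at most $s$.*

*Proof* For $0<w\le1/e$, let $T(w)\in(0,1]$ solve $Te^{-T}=w$. We use the classical series

$$T(w)=\sum_{j\ge1}j^{j-1}\frac{w^j}{j!},\qquad U(w):=\sum_{j\ge1}j^{j-2}\frac{w^j}{j!}=T(w)-\frac{T(w)^2}2 .$$

If $hp\to\eta\in[0,t]$, dominated convergence gives $\Lambda_h(w)\to2U(w)-U(we^{-\eta})$. By Stirling's formula and Lemma 3(a), the expression (6), without its last two factors, has rate at most

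$$\begin{aligned}\Phi(\eta,w)={}&2t\log t-2t-\tfrac12t^2+2\eta-2\eta\log\eta-\tfrac12\eta^2+g(2\eta)\\&-(t-\eta)\log w+2U(w)-U(we^{-\eta}).\end{aligned} \tag{14}$$

Hence (6) has rate at most $\Psi(\eta)=\inf\{\Phi(\eta,w):0<w\le1/e\}$.

We first maximize $\Psi$. Observe that

$$w\,\partial_w\Phi(\eta,w)=\eta-t+2T(w)-T(we^{-\eta}). \tag{15}$$

This is strictly increasing in $w$, since the nonconstant terms of its power series have positive coefficients. Thus for $\eta<t$ there is a unique minimizer $w(\eta)\in(0,1/e]$, locally bounded away from zero, and $\Psi$ is continuous on $[0,t)$. It is continuous at $t$ as well, because the second line of (14) is nonnegative and its infimum tends to zero as $\eta\to t$.

Fix $0<\eta<t$. For the moment, let $\sigma$ be determined by $\kappa(\sigma)=\eta$. By Danskin's theorem [6], (10), and (11),

$$\Psi'(\eta)=-2\log\nu+\log(we^{-\eta})+T(we^{-\eta})=\log\frac{T(we^{-\eta})}{\nu^2},\qquad w=w(\eta). \tag{16}$$

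Put $\bar w=ue^{-u}<1/e$. Since $u=\nu^2e^\sigma$ and $\eta=\sigma-u+\nu^2$, we have $\bar we^{-\eta}=\nu^2e^{-\nu^2}$. Therefore

$$T(\bar w)=u,\qquad T(\bar we^{-\eta})=\nu^2. \tag{17}$$

By (16), $\Psi'(\eta)$ has the sign of $w(\eta)-\bar w$. By (17), the value of (15) at $\bar w$ is $\sigma+u-t$. Consequently, $\Psi'(\eta)$ has the sign of $t-\sigma-u$.

Since $\sigma+u$ increases strictly with $\eta$, the function $\Psi$ has the unique maximizer $\eta^*=\kappa(\sigma(t))$. From now on $\sigma=\sigma(t)$. The minimizer $w^*=w(\eta^*)$ satisfies $T(w^*)=t-\sigma$.

If $t\le1$, then $\eta^*=0$ and $w^*=te^{-t}$, so $\Psi(\eta^*)=t\log t-t$. If $t>1$, we substitute (17) and

$$g(2\kappa)=2\kappa\log(\kappa/\nu)-\sigma^2,\qquad \log w^*=2\log\nu+\sigma-u,\qquad t-\kappa=2u-\nu^2$$

into (14) to obtain

$$\Psi(\eta^*)=2t\log t-2t-2t\log\mu+2\sigma+\nu^2. \tag{18}$$

In both cases $\Psi(\eta^*)=-I(t)$. Thus $P_r$ has rate at most $-I(t)$.

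Next we examine $X$ and $Y$ when $w=w^*$ and $hp\to\eta^*$. Whenever $w^*e^\theta\le1/e$,

$$p\log \mathrm E\,e^{\theta X}\to U(w^*e^\theta)-U(w^*).$$

If $t\ne1$, then $w^*<1/e$, and this limit has derivative $T(w^*)$ at $\theta=0$. By Chernoff's inequality,

$$\Pr(|pX-(t-\sigma)|\ge\epsilon)\ \text{ is exponentially small}. \tag{19}$$

The same argument shows that $pY$ tends in probability to $T(w^*)-T(w^*e^{-\eta^*})$. If $t=1$, negative $\theta$ are still allowed, so (19) holds for the lower tail.

For the lower bound on $P_r$, suppose first that $t\ne1$. Take $h=0$ if $t<1$, and take $h$ from Lemma 3(c) with $\eta=\eta^*$ if $t>1$. Summing (6) over $r_1+r_2=r-h$ gives

$$p\log P_r\ge-I(t)+p\log\Pr(X+Y=r-h)+o(1).$$

By (15), the limits of $pX$ and $pY$ add up to $t-\eta^*$. Condition on all the Poisson variables except $X_1$, whose mean is $w^*/p$. With probability tending to one, the value of $X_1$ needed for $X+Y=r-h$ is $(w^*+o(1))/p$. By Stirling's formula, $X_1$ takes this value with probability $e^{-o(1/p)}$. Hence $p\log P_r\to-I(t)$. The case $t=1$ follows because $P_r$ increases with $p$ for fixed $r$, and $I$ is continuous.

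Finally, we compare the terms (6) with $P_r$. A term with $\lim ph\ne\eta^*$ has rate below $-I(t)$, since the maximizer of $\Psi$ is unique. A term with $ph\to\eta^*$ and $\lim pr_1\ne t-\sigma$ has rate below $-I(t)$ by (19); when $t=1$, only the lower tail arises, since $r_1\le r$. If $t>1$ and $ph\to\eta^*>0$, then restricting the width to at most $s$ lowers the rate strictly, by Lemma 3(b). □

### 3.3 Mean degree less than one

For $t<1$, a comparison with the planted model gives finer information.

**Theorem 2** *Suppose that $p\to0$ and $rp\to t\in(0,1)$. Then*

$$P_r\sim r!\,p^r\sqrt{(1-t)e^t}.$$

*Given nonsingularity, the probability that $r_1=r$ tends to $\sqrt{(1-t)e^t}$. For each $t_0<1$, the conditional expectation of $r-r_1$ is bounded uniformly over $rp\le t_0$.*

*Proof* In the planted model, we choose a perfect matching uniformly and make the other entries nonzero independently with probability $p$. The density of this model with respect to a random pattern is $Z/(r!p^r)$, where $Z$ is the number of perfect matchings. Writing $\mathrm E^*$ for the planted expectation, we have

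$$P_r=r!\,p^r\,\mathrm E^*Z^{-1}.$$

The conditioned model has density $Z^{-1}/\mathrm E^*Z^{-1}$ with respect to the planted one.

The digraph associated with the planted matching is a random digraph, and $Z$ counts its families of vertex-disjoint cycles, including the empty family. If the digraph has $V$ cycles, then $1\le Z\le2^V$. For $rp\le t_0$, we have $\mathrm E^*V\le\sum_{j\ge2}t_0^j/j$. By Jensen's inequality, $\mathrm E^*Z^{-1}\ge2^{-\mathrm E^*V}$. Hence the density above is uniformly bounded.

Recursive dropping repeatedly deletes sinks, so it leaves the vertices from which a cycle can be reached. Each such vertex starts a path whose last vertex has an arc back to the path. Therefore $\mathrm E^*(r-r_1)\le\sum_jj(rp)^j$, which proves the last assertion.

If two distinct cycles meet, the digraph contains a cycle with an attached ear, having $j$ vertices and $j+1$ arcs for some $j$. The expected number of these subgraphs is at most $p\sum_jj^3(rp)^j=o(1)$. Thus $Z=2^V$ with planted probability tending to one.

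By the method of moments, the numbers of cycles of fixed lengths $j\ge2$ converge to independent Poisson variables with means $t^j/j$. The bound $(rp)^j/j$ controls the long cycles. Hence $V$ converges to a Poisson variable with mean $\zeta=-\log(1-t)-t$, and $\mathrm E^*Z^{-1}\to e^{-\zeta/2}$. The conditioned probability of $V=0$, which is the event $r_1=r$, tends to $e^{-\zeta}/e^{-\zeta/2}=\sqrt{(1-t)e^t}$. □

*Remark 1* For $t>1$ the planted model is not a valid substitute. In that model the surviving fraction of the $r$ rows is the positive root of $y=1-e^{-ty}$ [14], which is about $0.797$ at $t=2$. Theorem 1 gives $\sigma/t\approx0.547$.

## 4 The threshold for equation dropping

We now return to the LP. Define $\omega(t)=1$ for $t\le1$ and $\omega(t)=\mu^2/t$ for $t>1$, where $\mu$ is evaluated at $\sigma(t)$.

**Theorem 3** *Consider the random LP of Sect. 1, subject to (2) and conditioned on $\mathcal S$. The equation*

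$$(\alpha-t)(\beta-t)=(t-\gamma)\,\omega(t) \tag{20}$$

*has a unique root $\tau$ in $(\gamma,\min\{\alpha,\beta\})$, and $\tau-1$ has the sign of $d-1$. Let $\sigma=\sigma(\tau)$. The number of positive structural variables, the order of the reduced matrix $\mathbf K$, and the order of its nucleus, each divided by $m$, converge in probability to*

$$\tau/\alpha,\qquad \sigma/\alpha,\qquad \kappa(\sigma)/\alpha .$$

*Moreover, the following statements hold.*

*(a) If $d<1$, the order of $\mathbf K$ has bounded expectation, and the probability that every equation drops tends to $\sqrt{(1-\tau)e^\tau}$.*

*(b) If $d=1$, the fraction of the equations that drop tends to one in probability.*

*(c) If $d>1$, then $\sigma>0$, and there is a $\delta>0$ such that $\mathbf K$ has width at least $\delta m$, except with exponentially small probability.*

*Proof* Let $H(y)=-y\log y-(1-y)\log(1-y)$, and define

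$$L(t)=(\alpha-\gamma)H\Big(\frac{t-\gamma}{\alpha-\gamma}\Big)+\beta H\Big(\frac t\beta\Big)-I(t)-(\alpha+\beta-\gamma)\log2 .$$

If $rp\to t>0$, then by Theorem 1, $p$ times the logarithm of (4) tends to $L(t)$. If $rp\to0$, the rate of (4) is at most $L(0)$, since $P_r\le1$.

For $t\le1$ we have $I'(t)=-\log t$. For $t>1$, use $\mu'/\mu=(1-\nu)/\sigma$ and $\nu'/\nu=(1-\mu)/\sigma$. The partial derivative of (18) with respect to $\sigma$ is

$$\frac2\sigma\big(-t(1-\nu)+\sigma+\nu^2(1-\mu)\big),$$

which vanishes when $t=\sigma+\mu\nu$. Hence $I'(t)=-2\log(t/\mu)$. In both cases,

$$L'(t)=\log\frac{(\alpha-t)(\beta-t)}{(t-\gamma)\,\omega(t)} .$$

The denominator is continuous and increasing, since it equals $t-\gamma$ for $t\le1$ and $(1-\gamma/t)\mu^2$ for $t>1$. Thus $L'$ decreases strictly from $+\infty$ to $-\infty$, and the root $\tau$ of (20) is the unique maximizer of $L$. It follows that $p\log\Pr(\mathcal S)\to L(\tau)$. Given $\mathcal S$, the event $\big|p|R|-\tau\big|\ge\epsilon$ therefore has exponentially small probability. The three limits now follow from Lemma 1 and Theorem 1.

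The sign of $d-1$ is the sign of

$$\alpha\beta-\alpha-\beta+\gamma=(\alpha-1)(\beta-1)-(1-\gamma). \tag{21}$$

If $\gamma<1<\min\{\alpha,\beta\}$, this is the sign of $L'(1)$, and hence of $\tau-1$. If $\gamma\ge1$, then $\tau>1$ and (21) is positive. If $\alpha\le1$, then $\tau<1$ and (21) equals $\beta(\alpha-1)+(\gamma-\alpha)<0$. The case $\beta\le1$ is symmetric. This proves the sign assertion, and (b) follows from (9).

Part (a) follows from Theorem 2 with $\tau<t_0<1$. The event $p|R|>t_0$ contributes $o(1)$ to the expectation, because its probability is exponentially small.

For (c), recall that the nucleus is a submatrix of $\mathbf K$. Let $s=o(m)$, and decompose the event that $\mathbf K$ has width at most $s$ according to $r=|R|$. A term with $\lim rp\ne\tau$ is exponentially small by the preceding analysis. A term with $rp\to\tau$ is exponentially small by Theorem 1. Hence the event has exponentially small probability. If no $\delta$ as in (c) existed, a diagonal argument would give a subsequence, and $s=o(m)$, along which this probability has rate zero. That is a contradiction. □

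In part of the range $d<1$, the recursion makes the difference between a reduced matrix of bounded expected order and a factorization of cubic cost.

**Theorem 4** *Under the hypotheses of Theorem 3, suppose that $d<1$ and*

$$2\tau(1-e^{\tau-\alpha})>1. \tag{22}$$

*Drop only the equations that contain a column singleton of the original matrix $\mathbf A$ with a positive variable. Then for some $\delta>0$, with probability tending to one, the remaining submatrix of $\mathbf A_F$ has width at least $\delta m$.*

*Proof* Condition on $(R,C)$, with $p|R|\to\tau$. The density in the proof of Theorem 2 is bounded, so we may assume that $\mathbf M_{RC}$ follows the planted model. A row $i\in R$ can drop only if its matched column is a singleton of $\mathbf A$. In particular, row $i$ is retained if that column has a nonzero outside $R$.

These events are independent of each other and of $\mathbf M_{RC}$, and their probability tends to $1-e^{\tau-\alpha}$. Two rows retained in this way are adjacent if the digraph has an arc between them in either direction. This happens independently with probability $2p-p^2$. Thus the row graph contains a binomial random graph on $\Omega(m)$ vertices whose mean degree tends to the left side of (22). By Lee, Lee, and Oum [16], a binomial random graph of constant mean degree greater than one has linear treewidth with probability tending to one. □

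When $m=n$ and $m_0=0$, equation (20) gives $\alpha=\tau+\sqrt\tau$ for $\alpha<2$. Condition (22) then holds for $1.76\le\alpha<2$.

## 5 Numerical values

Table 1 evaluates the limits in Theorem 3 for $m=n$ and $m_0=0$. The entries are obtained from the formulas, not from simulation.

**Table 1** Limiting fraction of the equations that remain

| Mean nonzeros per column, $\alpha$ | After dropping rows with positive slack | After recursive dropping | In the nucleus |
|---|---|---|---|
| 2 | 0.500 | 0 | 0 |
| 3 | 0.543 | 0.222 | 0.066 |
| 4 | 0.548 | 0.332 | 0.173 |
| 6 | 0.531 | 0.434 | 0.344 |
| 10 | 0.507 | 0.489 | 0.471 |

*Remark 2* The exponential penalty for complete dropping grows very slowly above the threshold. If $rp=t>1$, the random digraph on $r$ vertices is acyclic with probability $\exp\big(-r\{(t^2-1)/(2t)-\log t\}+o(r)\big)$ [9]. Multiplying by $r!p^r$ and dividing by $P_r$, we find that a nonsingular random pattern drops completely with probability $e^{-(\Delta(t)+o(1))/p}$, where

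$$\Delta(t)=-I(t)-2t\log t+t+\tfrac12(t^2-1).$$

We have $\Delta(1)=0$ and $\Delta'(t)=u-1-\log u$. Since $u=1-\sigma^2/12+O(\sigma^4)$, it follows that $\Delta(t)\sim(t-1)^5/1440$ as $t\downarrow1$. Even $\Delta(2)$ is only about $0.0009$. We therefore expect that the limits in the first rows of Table 1 become visible only for very large problems.

To summarize, in the solvable sparse random LPs considered here, recursive dropping removes almost every equation exactly when $d\le1$. For $d>1$ it removes an explicit fraction, and no ordering avoids quadratic fill in the system that remains. We have not determined how the threshold changes when the number of nonzeros in each column is prescribed, or when row operations are used to expose further singletons, as also proposed in [7].
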